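# Adding Up Influence and Complexity in Over-parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions (IFs) attribute a prediction to individual training points. In the neural tangent kernel (NTK) regime, Zhang and Zhang (2022) also attributed the complexity of the model to training points, through the drop in RKHS norm caused by deleting them. We ask whether these contributions can add up to much more than the complexity of the whole model. For two-layer ReLU networks we determine the worst-case over-counting factor, with no assumption on the dimension, the labels or the separation of the $n$ inputs. (1) With a bias, the factor is bounded by a constant. (2) Without a bias, it is $\Theta(\sqrt{\log n})$ on inputs with nonnegative inner products, such as images. (3) On unrestricted inputs without a bias, and for smooth kernels, it can approach $n$. The upper bounds hold for every regularization strength, including interpolation. They also bound the total absolute influence of the training set on any prediction, at every time of training.

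## 1 Introduction

The IF of a training point is the change in a test loss caused by deleting that point (Koh and Liang 2017). For wide two-layer ReLU networks, Zhang and Zhang (2022) computed it through kernel regression. They also defined the complexity $\mathcal C(\mathcal X_I)$ of a group of points as the decrease of $\sqrt{Y^\top K^{-1}Y}$ when the group is deleted. In their experiments, the most helpful and the most harmful groups had the largest complexity.

Reading $\mathcal C(x_i)$ as the share of $x_i$ in the model raises a question: *can the shares add up to much more than the whole?* For a general kernel they can. Deleting any one point may remove almost all of the norm, so the same complexity is counted $n$ times. Eigenvalue bounds cannot exclude this for ReLU networks, since a single pair of near-duplicates makes the least eigenvalue arbitrarily small.

We answer the question through an over-counting factor $\Gamma_\lambda\in[1,n]$, which depends only on the inputs and the regularization $\lambda$. Our contributions are as follows.

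- With a bias, $\Gamma_\lambda$ is bounded independently of $n$, the dimension, the inputs and $\lambda$. More generally, for kernels with Taylor coefficients of order $p^{-1-\nu}$, such a bound holds exactly when $\nu<1$.
- Without a bias, $\Gamma_\lambda=\mathcal O(\sqrt{\log n})$ on inputs with nonnegative inner products, and this order is attained. Without the restriction on the inputs, $\Gamma_0$ can approach $n$.
- In the first two cases, a group of individually influential points must have large complexity. Moreover, the absolute influences on a prediction have a sum controlled by the model complexity throughout training.

## 2 Related Works

### 2.1 Influence and Complexity of Training Points

The measure $\sqrt{Y^\top K^{-1}Y}$ comes from Arora et al. (2019). Group effects were studied by Koh et al. (2019), and Hu et al. (2024) showed that individual influences can amplify or cancel in linear regression. Patil, Wu, and Tibshirani (2024) and Sun and Valaee (2026) give ways to compute deletion effects, which is a different problem from bounding their sum.

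Liang and Recht (2023) use the fact that the increments of $Y^\top K^{-1}Y$ telescope when points are added one at a time. Deletions from the full set do not telescope. In Gaussian process terms, $\Gamma_0$ is the largest ratio of the cross-validation estimate of scale to the maximum likelihood estimate. Bachoc (2013) compared these estimates and gave a correlation matrix on which the former degenerates. Explicit formulas are available for Markov processes on the line (Bachoc, Lagnoux, and Nguyen 2017; Naslidnyk et al. 2023), where $K^{-1}$ is tridiagonal.

### 2.2 Lower Bounds for NTK Matrices

The least eigenvalue of the NTK has been bounded in terms of the minimum separation $\delta$ by high Hadamard powers (Panigrahi, Shetty, and Goyal 2020), spherical harmonics (Karhadkar, Murray, and Montúfar 2024), and bump functions in fixed dimension (Hou 2026). The dimension-free order $\delta/\sqrt{\log n}$ is, as we recall it, due to Song (2026). The closest result in spirit is that of Chalmoukis, Dayan, and Hartz (2024): in a complete Pick space, if each normalized kernel function is uniformly far from the span of the others, then their Gram matrix is bounded below.

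These results compare a Gram matrix with one multiple of the identity. Our question needs a comparison with a diagonal matrix whose entries may lie on $n$ different scales, with no loss in the number of scales.

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $e_i$ for a coordinate vector, $\preceq$ for the semidefinite order and $\circ$ for the Hadamard product. The symbols $\lesssim$ and $\asymp$ hide constants that are absolute, except in Appendix B, where they may depend on $\nu$.

### 3.2 NTK for Two-layer ReLU Networks

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are distinct unit vectors, with labels $Y\in\mathbb R^n$. We consider kernels $k(x^\top x')$, where $k(t)=\sum_{p\ge0}a_pt^p$ and $a_p\ge0$. Training the first layer of an infinitely wide two-layer ReLU network gives

$$k(t)=\frac{t(\pi-\arccos t)}{2\pi}=\frac t4+\frac{t\arcsin t}{2\pi}.\tag{1}$$

Here $a_1=1/4$, $a_p\asymp p^{-3/2}$ for even $p\ge2$, and the other coefficients vanish. The network *has a bias* $b\in(0,1)$ if the inputs have the form $x_i=(b,\sqrt{1-b^2}\,z_i)$ with unit vectors $z_i$.

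Let $K$ be the kernel matrix, $\mathbb H$ the RKHS, and $k_x=(k(x^\top x_i))_i$. For $\lambda\ge0$ put $Q=(K+\lambda I)^{-1}$. Appendix A shows that $K$ is invertible in the cases we consider. The predictor is $f(x)=k_x^\top QY$. All our results concern this predictor; for its approximation by finite networks, see Theorem 1 of Zhang and Zhang (2022).

### 3.3 Influence and Complexity

Let $f^{\backslash i}$ be the predictor trained without $x_i$, and let $\Delta_i=f^{\backslash i}-f$. The IF at a test pair $(x,y)$ is

$$\mathcal I(x_i,x)=\tfrac12(f^{\backslash i}(x)-y)^2-\tfrac12(f(x)-y)^2.$$

Put $B=B_\lambda=\sqrt{Y^\top QY}$, and let $B_{\backslash I}$ be the same quantity after deleting $I\subseteq[n]$. The complexity of the group is

$$\mathcal C(\mathcal X_I)=B-B_{\backslash I}.$$

For $\lambda=0$ this is the definition of Zhang and Zhang. The whole training set has complexity $B$.

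## 4 The Over-counting Factor

The leave-one-out variance of $x_i$ is

$$s_i=1/Q_{ii}=\min\{c^\top(K+\lambda I)c:\ c_i=1\}.$$

**Definition 1.** The over-counting factor $\Gamma_\lambda$ is the least number such that

$$\operatorname{diag}(s_1,\dots,s_n)\preceq\Gamma_\lambda\,(K+\lambda I).$$

Equivalently, $\Gamma_\lambda$ is the largest eigenvalue of $Q$ rescaled to have unit diagonal. Hence $1\le\Gamma_\lambda\le n$. It answers our question up to a factor of two.

**Proposition 1.** For all labels and all $I\subseteq[n]$,

$$\sum_{i\in I}\mathcal C(x_i)\le2\Gamma_\lambda\,\mathcal C(\mathcal X_I).$$

For some nonzero labels, $\sum_{i\in[n]}\mathcal C(x_i)\ge\frac12\Gamma_\lambda B$.

The proof is in Appendix A. The least eigenvalue only gives $\Gamma_0\le\max_is_i/\lambda_{\min}(K)$. This bound diverges when two inputs approach each other and a third stays isolated, even if $\lambda_{\min}(K)$ is known exactly.

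## 5 Worst-case Analysis of Over-counting

### 5.1 Networks with a Bias

**Theorem 1.** Suppose $0<\nu<1$ and $\Lambda^{-1}\le(p+1)^{1+\nu}a_p\le\Lambda$ for all $p\ge0$. Then for all $n$, $d$, all inputs and all $\lambda\ge0$,

$$\Gamma_\lambda\le C(\nu)\Lambda^2.$$

In particular, the ReLU NTK with bias $b$ satisfies $\Gamma_\lambda\le C(b)$.

The proof starts from the observation that the Hadamard square of a kernel matrix dominates the diagonal of its squared leave-one-out variances. This handles the points whose $s_i$ lie on one scale. However, every scale uses the same high-degree tail of the kernel, so these bounds cannot simply be added.

The main step removes this obstacle. We show that if a function in $\mathbb H$ separates $x_i$ from the other inputs, then so does a strictly smoother function, at a cost independent of the dimension. Each scale then needs only a geometrically small share of the tail. See Appendix B.

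### 5.2 The Effects of Removing the Bias

Call the inputs *acute* if $x_i^\top x_j\ge0$ for all $i,j$. Normalized images with nonnegative pixels are acute.

**Theorem 2.** For the kernel (1) on $n\ge2$ acute inputs, and for every $\lambda\ge0$,

$$\Gamma_\lambda\le C\sqrt{\log n}.$$

For every sufficiently large $n$, there are $n$ acute inputs with $\Gamma_0\ge c\sqrt{\log n}$. The constants $C,c>0$ are absolute.

The kernel (1) has no odd part beyond its linear term, so antipodal pairs create dependencies that involve many points at once. Acute inputs contain no such pairs. However, exponentially many acute inputs can approximately determine the value at an antipode by analytic continuation, and this gives the lower bound. See Appendix C.

### 5.3 The Effects of Antipodes and Smoothness

**Theorem 3.** The supremum of $\Gamma_0$ over all dimensions and all sets of $n$ inputs with invertible $K$ equals $n$ in each of the following cases.

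1. The kernel is (1), and $n\ge6$ is even.
2. All $a_p$ are positive, either $\sum_ppa_p<\infty$ or $a_p=\mathcal O(p^{-2})$, and $n\ge3$.

See Appendix D for the proof.

**Remark.** The second case shows that the condition $\nu<1$ in Theorem 1 is sharp. It also covers a ReLU network with a bias in which only the last layer is trained, since that kernel has $k'(1)<\infty$. For the same architecture, training the first layer gives a bounded factor, while training the last layer gives the largest possible one.

## 6 Towards Understanding of Total Influence

In this section we normalize $k(1)=1/2$, as in (1), and test inputs are unit vectors. Both proofs are in Appendix A.

### 6.1 Influential Groups Have Large Complexity

**Proposition 2.** For every $I\subseteq[n]$ and every test pair $(x,y)$, with $\mathcal C=\mathcal C(\mathcal X_I)$,

$$\sum_{i\in I}|\Delta_i(x)|\le\Gamma_\lambda\sqrt{B\mathcal C},\qquad\sum_{i\in I}\|\Delta_i\|_{\mathbb H}^2\le2\Gamma_\lambda B\mathcal C,$$

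$$\sum_{i\in I}|\mathcal I(x_i,x)|\le\Gamma_\lambda\Big(|f(x)-y|\sqrt{B\mathcal C}+\tfrac12B\mathcal C\Big).$$

Thus the complexity of a group is bounded below in terms of the absolute influences of its members, whether they are helpful or harmful. This agrees with the U-shaped profile observed by Zhang and Zhang. It does not say that a group of uninfluential points has small complexity.

Suppose the network has a bias and the labels are values of some $f^*\in\mathbb H$, so that $B\le\|f^*\|_{\mathbb H}$. Taking $I=[n]$ gives

$$\sup_x\sum_{i=1}^n|f^{\backslash i}(x)-f(x)|\le C(b)\|f^*\|_{\mathbb H}.$$

Moreover, at most $C(b)\|f^*\|_{\mathbb H}^2/\epsilon^2$ points can change a prediction anywhere by $\epsilon$ when deleted. Neither bound depends on $n$, $d$ or $\lambda$.

### 6.2 Total Influence During Training

Let $f(x;t)=k_x^\top K^{-1}(I-e^{-tK})Y$ be the unregularized gradient flow. Define $f^{\backslash i}(x;t)$ by the same formula without $x_i$, and let $\Delta_i(x;t)$ be the difference.

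**Theorem 4.** Let $\Gamma_*=\sup_{\lambda>0}\Gamma_\lambda$. There is an absolute constant $C$ such that, for every $t>0$ and every $x$,

$$\sum_i|\Delta_i(x;t)|\le C\,\Gamma_*B_{1/t},\qquad\sum_i\|\Delta_i(\cdot\,;t)\|_{\mathbb H}^2\le C\,\Gamma_*B_{1/t}^2.$$

The most influential samples may change during training. Their total influence nevertheless stays $\mathcal O(B_0)$ with a bias, and $\mathcal O(B_0\sqrt{\log n})$ on acute inputs without one.

## 7 Conclusion

We determined how far single-point complexities can over-count the complexity of a wide two-layer ReLU network. The factor is constant with a bias, of order $\sqrt{\log n}$ on acute inputs without one, and of order $n$ in general. Our constants are not optimized. Questions left open are: (1) the best constant in Theorem 1; (2) the order in Theorem 2 when all coordinates must be nonnegative; (3) analogues outside the NTK regime.

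## References

- Arora, S.; Du, S.; Hu, W.; Li, Z.; and Wang, R. 2019. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML.
- Bachoc, F. 2013. Cross validation and maximum likelihood estimations of hyper-parameters of Gaussian processes with model misspecification. arXiv:1301.4320.
- Bachoc, F.; Lagnoux, A.; and Nguyen, T. M. N. 2017. Cross-validation estimation of covariance parameters under fixed-domain asymptotics. arXiv:1610.02872.
- Chalmoukis, N.; Dayan, A.; and Hartz, M. 2024. Simply interpolating sequences in complete Pick spaces. Trans. Amer. Math. Soc.
- Chen, L.; and Xu, S. 2021. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR.
- Hou, Y. 2026. Adversarial robustness of NTK neural networks. arXiv:2604.25965.
- Hu, Y.; Hu, P.; Zhao, H.; and Ma, J. 2024. Most influential subset selection: challenges, promises, and beyond. NeurIPS.
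- Karhadkar, K.; Murray, M.; and Montúfar, G. 2024. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. NeurIPS.
- Koh, P. W.; Ang, K.-S.; Teo, H.; and Liang, P. 2019. On the accuracy of influence functions for measuring group effects. NeurIPS.
- Koh, P. W.; and Liang, P. 2017. Understanding black-box predictions via influence functions. ICML.
- Liang, T.; and Recht, B. 2023. Interpolating classifiers make few mistakes. JMLR; arXiv:2101.11815.
- Naslidnyk, M.; Kanagawa, M.; Karvonen, T.; and Mahsereci, M. 2023. Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior. arXiv:2307.07466.
- Panigrahi, A.; Shetty, A.; and Goyal, N. 2020. Effect of activation functions on the training of overparametrized neural nets. ICLR.
- Patil, P.; Wu, Y.; and Tibshirani, R. 2024. Failures and successes of cross-validation for early-stopped gradient descent. AISTATS.
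- Song, Z. 2026. Tight worst-case bounds for the smallest eigenvalue of ReLU NTK Gram matrices. Preprint (cited from memory; not used in the proofs).
- Sun, Z.; and Valaee, S. 2026. A dual representation of influence functions for linearizable models. arXiv:2605.11239.
- Zhang, R.; and Zhang, S. 2022. Rethinking influence functions of neural networks in the over-parameterized regime. AAAI; arXiv:2112.08297.

## Appendix A: Proofs for Sections 4 and 6

**Invertibility.** Let $G=(x_i^\top x_j)$. If $c^\top Kc=0$, then $c^\top G^{\circ p}c=0$ whenever $a_p>0$. If all $a_p$ are positive, this forces $c=0$, because the matrices $\big(((1+G_{ij})/2)^p\big)$ tend to $I$. For the kernel (1), it forces $c=0$ when no two inputs are parallel, because $G^{\circ p}\to I$ along even $p$. This includes acute inputs and inputs with a bias.

**Deletion formulas.** Put $\beta=QY$, $\alpha(x)=Qk_x$ and $S=\operatorname{diag}(s_i)$. Block inversion gives the standard identities

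$$B^2-B_{\backslash I}^2=\beta_I^\top(Q_{II})^{-1}\beta_I,\qquad\Delta_i(x)=-\alpha_i(x)\beta_i/Q_{ii}.\tag{2}$$

**Proof of Proposition 1.** Since $Q\preceq\Gamma_\lambda S^{-1}$, we have $(Q_{II})^{-1}\succeq S_{II}/\Gamma_\lambda$. Hence

$$\sum_{i\in I}s_i\beta_i^2\le\Gamma_\lambda(B^2-B_{\backslash I}^2)\le2\Gamma_\lambda B\,\mathcal C(\mathcal X_I).\tag{3}$$

By (2), $B\,\mathcal C(x_i)\le s_i\beta_i^2\le2B\,\mathcal C(x_i)$. This proves the first claim. For the second, choose $Y\ne0$ so that $\beta^\top S\beta=\Gamma_\lambda\beta^\top(K+\lambda I)\beta=\Gamma_\lambda B^2$. ∎

**Proof of Proposition 2.** We have

$$\sum_is_i\alpha_i(x)^2\le\Gamma_\lambda k_x^\top Qk_x\le\Gamma_\lambda/2.$$

The first bound follows from (2), (3) and Cauchy–Schwarz. The second follows from (3) and $\|\alpha_i\|_{\mathbb H}^2=(QKQ)_{ii}\le1/s_i$. For the third, use $\mathcal I(x_i,x)=\Delta_i(x)(f(x)-y)+\Delta_i(x)^2/2$ and $\Delta_i(x)^2\le\|\Delta_i\|_{\mathbb H}^2/2$. ∎

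**Proof of Theorem 4.** Let $\gamma$ be the Hankel contour formed by the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1/t$, and the arc $|\zeta|=1/t$, $|\arg\zeta|\le3\pi/4$. For $\mu>0$, the residue theorem gives

$$\frac{1-e^{-t\mu}}\mu=\frac1{2\pi\mathrm i}\int_\gamma\frac{e^{t\zeta}}{\mu+\zeta}\frac{d\zeta}\zeta.$$

So $\Delta_i(x;t)$ is the integral of the ridge effect $\Delta_i^\zeta(x)$ at the complex parameter $\lambda=\zeta$, against a measure whose total variation is an absolute constant. The second identity in (2) is rational in $\lambda$, so it persists for complex $\lambda$.

Fix $\zeta=\rho e^{\mathrm i\vartheta}\in\gamma$. Since $\cos(\vartheta/2)\ge1/3$,

$$|\mu+\zeta|\ge\frac{\mu+\rho}3,\qquad\operatorname{Re}\frac{e^{\mathrm i\vartheta/2}}{\mu+\zeta}\ge\frac1{3(\mu+\rho)}.$$

The spectral theorem now gives $|Q_{ii}(\zeta)|^{-1}\le3s_i(\rho)$ and $\|\alpha_i^\zeta\|_{\mathbb H}^2\le9/s_i(\rho)$. For real $v$, it also gives

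$$\sum_is_i(\rho)\,|[Q(\zeta)v]_i|^2\le9\Gamma_\rho\,v^\top Q(\rho)v.$$

Apply this with $v=Y$ and $v=k_x$. We obtain $\sum_i|\Delta_i^\zeta(x)|\lesssim\Gamma_\rho B_\rho$ and $\sum_i\|\Delta_i^\zeta\|_{\mathbb H}^2\lesssim\Gamma_\rho B_\rho^2$. Since $B_\rho\le B_{1/t}$, Minkowski's inequality finishes the proof. ∎

## Appendix B: Proof of Theorem 1

Products and powers of vectors are entrywise. For $A\succeq0$, write

$$\|c\|_A^2=c^\top Ac,\qquad s_i(A)=\inf\{\|c\|_A^2:c_i=1\}.$$

Let $|u|_A$ be the least $a$ such that $uu^\top\preceq a^2A$. Equivalently, $|u^\top c|\le a\|c\|_A$ for all $c$. Cauchy–Schwarz and the Schur product theorem give

$$|Av|_A\le\|v\|_A,\qquad\|uc\|_{A'}\le|u|_A\|c\|_{A\circ A'},\qquad|uv|_{A\circ A'}\le|u|_A|v|_{A'}.\tag{4}$$

### B.1 Two Matrix Inequalities

The first is an elementary relative of Oppenheim's inequality.

**Lemma 1.** If $A\succeq0$, then $A\circ A\succeq\operatorname{diag}(s_i(A)^2)$.

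*Proof.* By adding $\varepsilon I$ and letting $\varepsilon\to0$, we may assume $A\succ0$. Write $A=U^\top U=L^\top L$, with $U$ upper triangular and $L$ lower triangular. Then $(A^{-1})_{ii}\ge U_{ii}^{-2}$, so $U_{ii}^2\ge s_i(A)$, and likewise for $L$. The matrix $T=U\operatorname{diag}(c)L^\top$ is upper triangular with diagonal entries $U_{ii}c_iL_{ii}$. Therefore $c^\top(A\circ A)c=\|T\|_F^2\ge\sum_ic_i^2s_i(A)^2$. ∎

The second is a Landau-type inequality in Fock space.

**Lemma 2.** Let $P\succeq0$ have constant diagonal $\pi_0$, and put $E_{ij}=\exp(P_{ij}-\pi_0)$. Suppose $|U|_P\le\varepsilon$ for a vector $U$ and some $\varepsilon>0$.

(a) For every $N\succeq0$ and every $c$, in the norm $\|\cdot\|_{E\circ N}$,

$$\|Uc\|^2\le\|c\|\,\|U^2c\|+\varepsilon^2\|c\|^2.$$

(b) For every $i$, $\ |U^2(Ee_i)|_E\le U_i^2+2\varepsilon^2$.

*Proof.* Put $w=U/\varepsilon$, so that $P'=P-ww^\top\succeq0$. With $F_{ij}=\exp(P'_{ij}-\pi_0)$, we have $F\succeq0$ and

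$$E=\sum_{p\ge0}\frac1{p!}\,w^p(w^p)^\top\circ F.$$

(a) Let $t_p=\|w^pc\|_{F\circ N}^2/p!$. Then $\|c\|^2=\sum t_p$, $\|wc\|^2=\sum pt_p$ and $\|w^2c\|^2=\sum p(p-1)t_p$. Use $p\le\sqrt{p(p-1)}+1$ and Cauchy–Schwarz, and multiply by $\varepsilon^2$.

(b) Now let $t_p=\|w^pc\|_F^2/p!$. Since $F_{ii}=e^{-w_i^2}$,

$$|c^\top(w^2(Ee_i))|\le e^{-w_i^2/2}\sum_p\frac{|w_i|^p}{p!}\sqrt{(p+2)!\,t_{p+2}}\le\sqrt{w_i^4+4w_i^2+2}\ \|c\|_E.$$

The square root is at most $w_i^2+2$. Multiply by $\varepsilon^2$. ∎

### B.2 Dyadic Kernels

We identify a power series with its entrywise evaluation at $G$, so products of series become Hadamard products. Between series, $\le$ and $\lesssim$ are coefficientwise, and they imply the corresponding semidefinite inequalities.

The quantity $s_i(A)$ is monotone and homogeneous in $A$. At the cost of the factor $\Lambda^2$, we may therefore assume $a_p=(p+1)^{-1-\nu}$. Put $\theta=(1-\nu)/2$, and for integers $l\ge0$ define

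$$K_l=\sum_{p<2^l}a_pt^p,\qquad D_l=K_{l+1}-K_l,\qquad P_l=\theta2^{\nu l}K_l,$$

$$E_l=\exp(P_l-P_l(1)),\qquad N_l=2^{-l}\sum_{p\ge0}e^{-p/2^l}t^p,\qquad R_l=E_lN_l.$$

Note that $1\le N_l(1)\le2$.

**Lemma 3.** For $0\le l\le m$,

$$R_l\le eN_l,\qquad N_lD_m\le4e^22^{-\nu m}R_m,\qquad N_lN_m\le8N_{m+1}.$$

Moreover, $\sum_{m\ge0}2^{-\nu m}N_{m+1}\lesssim k$.

*Proof.* Write $F[p]$ for the coefficient of $t^p$ in $F$. For any series $F$ with nonnegative coefficients,

$$FN_l\le F(e^{2^{-l}})\,N_l.\tag{5}$$

The coefficients of $E_l$ form a probability distribution with mean

$$P_l'(1)\le\theta2^{\nu l}\sum_{r=1}^{2^l}r^{-\nu}\le2^{l-1}.$$

Since $e^x-1\le2x$ on $[0,1]$, we get $E_l(e^{2^{-l}})\le\exp(2^{1-l}P_l'(1))\le e$. The first claim follows from (5).

By Markov's inequality, $E_m$ has mass at least $1/2$ on $[0,2^m]$. Hence $R_m[p]\ge N_m[p]/2$ for $p\ge2^m$. The coefficient $(N_lD_m)[p]$ vanishes for $p<2^m$. Otherwise it is at most

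$$2^{-(1+\nu)m}\sum_{r\ge(p-2^{m+1})_+}N_l[r]\le2\cdot2^{-(1+\nu)m}e^{2-p/2^m}=2e^22^{-\nu m}N_m[p].$$

This proves the second claim. The third follows from $N_m\le2N_{m+1}$, from (5), and from $N_l(e^{2^{-m-1}})\le4$. The last follows from $\sum_m2^{-(1+\nu)m}e^{-p/2^{m+1}}\lesssim(p+1)^{-1-\nu}$. ∎

### B.3 Separation by Smoother Functions

For $j\ge0$ put $\tau_j=\lambda2^{\nu j}$ and

$$M_j=M_j^0+\tau_j^2I,\qquad M_j^0=\sum_{l\ge j}2^{-3\nu(l-j)/2}N_l.$$

The exponent $3\nu/2$, which is larger than $\nu$, is what will allow us to sum over $j$.

**Lemma 4.** If $s_i\ge\max(2\lambda,2^{-\nu j})$, then $s_i(M_j)\gtrsim1$.

*Proof.* Fix $c$ with $c_i=1$, and put $\eta=\|c\|_{M_j}$. We must show $\eta\gtrsim1$, so assume $\eta\le1$. For $l\ge j$ let $\varepsilon_l=2^{-\nu(l-j)/2}$. Then

$$\|c\|_{N_l}\le\eta\,\varepsilon_l^{-3/2},\qquad\tau_j\|c\|_2\le\eta.\tag{6}$$

*Step 1: the separating function.* Let $v=Qe_i$ and $u=Kv=e_i-\lambda v$. Then

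$$\|v\|_K^2+\lambda\|v\|_2^2=1/s_i\le2^{\nu j}.$$

Hence $u_i=1-\lambda/s_i\in[1/2,1]$ and $\sum_{r\ne i}u_r^2\le\tau_j$. By (6),

$$u^2c=u_i^2e_i+\xi,\qquad\|\xi\|_1\le\eta.\tag{7}$$

Put $U_l=K_lv$ and $d_l=D_lv=U_{l+1}-U_l$. By (4), $|U_l|_{P_l}\le\varepsilon_l/\sqrt\theta$ and $|d_l|_{D_l}\le2^{\nu j/2}$. Together with Lemma 3, this gives, for every vector $w$ and all $m\ge l\ge j$,

$$\|d_mw\|_{N_l}\lesssim\varepsilon_m\|w\|_{R_m}.\tag{8}$$

*Step 2: a self-improving bound.* Define

$$Z=\sup_{l\ge j}\varepsilon_l^{3/4}\|U_lc\|_{R_l}.$$

This is finite, because $U_l\to u$ and the entries of $R_l$ are bounded by $2$. By (8),

$$\|d_mU_mc\|_{N_l}\lesssim\varepsilon_m^{1/4}Z.$$

Applying (8) twice, with $R_m\le eN_m$ and (6), gives $\|d_m^2c\|_{N_l}\lesssim\varepsilon_m^{1/2}\eta$. Since $u^2-U_l^2=\sum_{m\ge l}(2d_mU_m+d_m^2)$, we conclude that

$$\|(u^2-U_l^2)c\|_{R_l}\lesssim Z+\eta.\tag{9}$$

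By (7), $\|u^2c\|_{R_l}\le\sqrt2\|u^2c\|_1\lesssim1$. Thus $\|U_l^2c\|_{R_l}\lesssim1+Z$. Lemma 2(a) and (6) now give

$$\|U_lc\|_{R_l}^2\lesssim\eta\,\varepsilon_l^{-3/2}(1+Z)+\eta^2\varepsilon_l^{-1}.$$

Multiply by $\varepsilon_l^{3/2}$ and take the supremum. We get $Z^2\lesssim\eta(1+Z)$, and therefore $Z\lesssim\sqrt\eta$.

*Step 3: testing near $x_i$.* Let $g=(E_je_i)(N_je_i)/N_j(1)$. Then $g_i=1$, $\|g\|_\infty\le1$ and $|g|_{R_j}\le1$. Also,

$$|[U_j]_i-u_i|\le\Big(\sum_{p\ge2^j}a_p\Big)^{1/2}\|v\|_K\le\nu^{-1/2}.$$

So Lemma 2(b) and (4) give $|U_j^2g|_{R_j}\lesssim1$. By (6), (7) and (9),

$$\tfrac14-\eta\le g^\top(u^2c)=(U_j^2g)^\top c+g^\top\big((u^2-U_j^2)c\big)\lesssim\eta+Z\lesssim\sqrt\eta.$$

Hence $\eta\gtrsim1$. ∎

### B.4 Summing the Scales

Let $J=\{j\ge0:\tau_j\le k(1)\}$. By Lemma 3,

$$\sum_{j\ge0}2^{-\nu j}(M_j^0)^2\lesssim\sum_{m\ge0}N_{m+1}\sum_{j\le m}2^{-\nu j-3\nu(m-j)/2}\lesssim\sum_{m\ge0}2^{-\nu m}N_{m+1}\lesssim k.$$

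For $j\in J$, we have $M_j\circ M_j\preceq M_j^0\circ M_j^0+C(\nu)\tau_j^2I$. Moreover, $\sum_{j\in J}2^{-\nu j}\tau_j^2=\lambda\sum_{j\in J}\tau_j\lesssim\lambda$. Lemma 1 therefore gives, for every $c$,

$$c^\top(K+\lambda I)c\ \gtrsim\ \sum_ic_i^2\Big(\lambda+\sum_{j\in J}2^{-\nu j}s_i(M_j)^2\Big).$$

It remains to show that each bracket is $\gtrsim s_i$. This is clear if $s_i<2\lambda$. Otherwise, $s_i\le k(1)+\lambda$ implies $s_i\le2k(1)$. Let $j\ge0$ be the least integer with $2^{-\nu j}\le s_i$. Since $k(1)\ge1$, we have $s_i\le2k(1)2^{-\nu j}$. Hence $j\in J$, and by Lemma 4 the $j$-th term is $\gtrsim2^{-\nu j}\gtrsim s_i$. This proves the general statement.

For the NTK with a bias, we apply it to the inputs $z_i$. The kernel is (1) evaluated at $h=b^2+(1-b^2)t$, where $t=z^\top z'$. Expanding the powers of $h$ shows that every coefficient in $t$ is positive. As in Chen and Xu (2021), their decay is read off the singularity at $t=1$:

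$$\frac d{dt}\arcsin h=(1-t)^{-1/2}\sqrt{\frac{1-b^2}{1+b^2+(1-b^2)t}}.$$

The second factor is analytic in a disc of radius greater than $1$ and is positive at $t=1$. By Darboux's lemma, the coefficients of this derivative are asymptotic to a positive multiple of $p^{-1/2}$. Those of the kernel are then asymptotic to a positive multiple of $p^{-3/2}$. So the hypothesis holds with $\nu=1/2$ and $\Lambda=\Lambda(b)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 The Upper Bound

We use high Hadamard powers, as in the eigenvalue bounds of Section 2.2. Clusters on smaller scales produce an error, which the following crude estimate controls.

**Lemma 5.** Let the inputs be acute. Suppose a vector $w$ has a zero entry and satisfies $(w_r-w_{r'})^2\le H\|x_r-x_{r'}\|$ for all $r,r'$. Then $(w^\top c)^2\lesssim n^4H\,c^\top Kc$ for every $c$.

*Proof.* The matrix $\sum_rc_rx_rx_r^\top$ has rank at most $n$ and trace $\sum_rc_r$. Thus $(\sum_rc_r)^2\le n\,c^\top G^{\circ2}c\lesssim n\,c^\top Kc$. Subtract $\sum_rc_r$ from a coordinate of $c$ at which $w$ vanishes. The resulting vector $c'$ has sum zero, $w^\top c'=w^\top c$, and $c'^\top Kc'\lesssim n\,c^\top Kc$.

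Let $z_r=x_r\otimes x_r$. Acuteness gives $\|z_r-z_{r'}\|\ge\|x_r-x_{r'}\|$. Let $g$ be standard Gaussian and put $t_r=g^\top z_r$. Order the indices so that $t_r$ increases, and let $S_r$ be the partial sums of $c'$. Define

$$\mathcal E=\sum_{r<n}S_r^2(t_{r+1}-t_r)=-\tfrac12\sum_{r,r'}c'_rc'_{r'}|t_r-t_{r'}|.$$

We have $\mathbb E|t_r-t_{r'}|=\frac2{\sqrt\pi}\sqrt{1-G_{rr'}^2}$, and $1-\sqrt{1-t^2}\lesssim k(t)$ coefficientwise. Therefore $\mathbb E\,\mathcal E\lesssim c'^\top Kc'$.

With probability at least $1/2$, all pairs satisfy $|t_r-t_{r'}|\ge n^{-2}\|z_r-z_{r'}\|$. On this event, summation by parts and Cauchy–Schwarz give $(w^\top c')^2\le n^3H\mathcal E$. Take expectations. ∎

Let $\delta_i$ be the distance from $x_i$ to its nearest neighbor. Let $\mathcal P_i$ be the set of even $p$ with $p\delta_i^2\ge40\log n$. Then

$$\sum_{p\in\mathcal P_i}a_p\asymp\delta_i/\sqrt{\log n}.$$

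For $p\in\mathcal P_i$, write $G^{\circ p}e_i=e_i+w^{i,p}$. The vector $w^{i,p}$ vanishes at $i$. Its other entries are values of $(1-\rho^2/2)^p$ at $\rho=\|x_r-x_i\|\in[\delta_i,\sqrt2]$. On that interval, this function is at most $n^{-20}$, and its derivative has modulus at most $p\rho e^{-p\rho^2/4}\le3n^{-5}/\delta_i$. Lemma 5 applies with $H=3n^{-5}/\delta_i$, so

$$c_i^2\lesssim(e_i^\top G^{\circ p}c)^2+\frac{c^\top Kc}{n\delta_i}.\tag{10}$$

For fixed $p$, the unit vectors $x_i^{\otimes p}$ with $p\in\mathcal P_i$ have Gram matrix at most $2I$. Hence

$$\sum_{i:\,p\in\mathcal P_i}(e_i^\top G^{\circ p}c)^2\le2\,c^\top G^{\circ p}c.$$

Multiply (10) by $a_p$ and sum over $i$ and $p\in\mathcal P_i$. This gives $\sum_i\delta_ic_i^2\lesssim\sqrt{\log n}\;c^\top Kc$. Finally, testing the definition of $s_i$ with $e_i-e_r$, where $x_r$ is the nearest neighbor, gives $s_i\lesssim\delta_i+\lambda$. The upper bound follows. ∎

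### C.2 The Lower Bound

The construction simulates interior points of the ball by averages over orthogonal directions. This is the mechanism behind Lévy's determinism of Brownian motion on Hilbert space.

*The inputs.* Let $q$ be large and even, and put $M=\lceil e^{q^2}\rceil$. Choose signs $\sigma_1,\dots,\sigma_q$ with sum zero, and unit vectors $v_1,\dots,v_q$ with Gram matrix $(1+1/q)I-\sigma\sigma^\top/q$. Then $\|\sum_i\sigma_iv_i\|=1$, and the dual basis satisfies $\|v_i^*\|^2\le2$. With a unit vector $v_0$ orthogonal to them, put

$$x_i=\tfrac{\sqrt3}2v_0+\tfrac12v_i,\qquad L_i(\zeta)=\tfrac{\sqrt3}2\zeta v_0-\tfrac12v_i.$$

Note that $L_i(-1)=-x_i$.

Take $M$ equally spaced nodes in $T=[2/3,5/6]$. For each $i$ and each node $\zeta$, put $o=L_i(\zeta)$ and add $M$ auxiliary inputs $o+\sqrt{1-\|o\|^2}\,\xi$. Each auxiliary input uses its own new orthogonal unit direction $\xi$. There are $q+qM^2$ inputs in total, and all inner products are at least $\frac34\cdot\frac49-\frac14>0$.

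*The variances.* Let $\ell_i(x)=2x^\top v_i^*$. The polynomial $\ell_i(1+\ell_i)/2$ equals $1$ at $x_i$ and vanishes at every other input. Its RKHS norm is $\mathcal O(1)$, because $a_1,a_2>0$. Thus $s_i\gtrsim1$ for $i\le q$.

Let $\Phi(x)=(\sqrt{a_p}\,x^{\otimes p})_p$, and let $V$ be the span of the features of the auxiliary inputs. We claim that

$$\operatorname{dist}\Big(\sum_{i\le q}\sigma_i\Phi(x_i),\,V\Big)\lesssim1.\tag{11}$$

This yields a vector $c$ with $c_i=\sigma_i$ for $i\le q$ and $c^\top Kc\lesssim1$. Hence $\Gamma_0\gtrsim q$.

*A holomorphic curve.* For complex $|\zeta|\le1$ we have $\|L_i(\zeta)\|\le1$, so we may define

$$\Psi(\zeta)=q^{-1/2}\sum_i\sigma_i\Phi(L_i(\zeta)).$$

The only odd component of $\Phi$ is the linear one. Therefore

$$\Big\|\sum_i\sigma_i\Phi(x_i)-\sqrt q\,\Psi(-1)\Big\|=\tfrac12.\tag{12}$$

A direct computation gives $\langle\Psi(\zeta),\Psi(\zeta')\rangle=F(\zeta\bar\zeta')$, where

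$$F(w)=k\big(\tfrac{3w+1}4\big)+\big(\tfrac q2-1\big)k\big(\tfrac{3w}4-\tfrac1{4q}\big)-\tfrac q2\,k\big(\tfrac{3w}4+\tfrac1{4q}\big).$$

The first term is $\frac12$-Hölder on the closed disc, since $a_p\lesssim p^{-3/2}$. The other two together are Lipschitz uniformly in $q$, since $k'$ and $k''$ are bounded on $|t|\le7/8$. So there is an absolute $H\ge1$ with

$$\|\Psi(\zeta)-\Psi(\zeta')\|\le H|\zeta-\zeta'|^{1/4}.$$

Let $h\perp V$ be a unit vector, and put $\phi(\zeta)=\langle\Psi(\zeta),h\rangle$. For the $M$ auxiliary inputs $x$ attached to a given $o$, the vectors $\Phi(x)-\Phi(o)$ are orthogonal and have norm at most $1$. Averaging them gives $\operatorname{dist}(\Phi(o),V)\le M^{-1/2}$. Thus $|\phi|\le\sqrt{q/M}$ at the nodes. By Hölder continuity, $|\phi|\le M^{-1/5}$ on $T$ for large $q$.

*Continuation to $-1$.* Let $a=|\phi(-1)|$, and suppose that $a>2Hr^{1/4}$ for some $0<r<1/10$. Define

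$$\psi(\zeta)=\frac{\phi(\zeta)}{2a\,(1+(\zeta+1)/r)^{1/4}}.$$

Since $|1+w|\ge\max(1,|w|)$ when $\operatorname{Re}w\ge0$, the Hölder bound gives $|\psi|\le1$ on the disc. We also have $|\psi|\le M^{-1/5}$ on $T$, and $|\psi(-1+r)|\ge1/5$.

The two-constants theorem gives $|\psi(\zeta)|\le M^{-\omega(\zeta)/5}$, where $\omega$ is the harmonic measure of $T$ in the disc slit along $T$. By the maximum principle on $9/10<|\zeta|<1$, we have $\omega(\zeta)\gtrsim\log(1/|\zeta|)$ there. So $\omega(-1+r)\gtrsim r$, and hence $r\lesssim1/\log M$.

The supposition therefore fails for $r=C/\log M$, with $C$ a large absolute constant. Consequently $a\lesssim(\log M)^{-1/4}\le q^{-1/2}$. Since $h$ was arbitrary, $\operatorname{dist}(\sqrt q\,\Psi(-1),V)\lesssim1$. With (12), this proves (11).

Given a large $n$, take the largest even $q$ with $q+qM^2\le n$, so that $q\asymp\sqrt{\log n}$. Pad the set with inputs orthogonal to all others. Since $k(0)=0$, this does not decrease $\Gamma_0$. ∎

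## Appendix D: Proof of Theorem 3

Suppose that along a family of input sets, positive multiples of $K^{-1}$ converge to $cc^\top$, where $c$ has no zero entry. Then the unit-diagonal rescaling of $K^{-1}$ converges to a matrix of rank one, so $\Gamma_0\to n$. We construct such a family in each case.

*Case 1.* Let $w_1,\dots,w_{n/2}$ be the unit vertices of a centered regular simplex, and take the inputs $\pm w_i$. Let $(v,v')$ be a null vector of $K$. The high even powers force $v'=-v$. The linear term then forces $\sum_iv_iw_i=0$. So the null space is spanned by $c=(\mathbf 1,-\mathbf 1)$. Perturb the inputs so that no two are parallel. Then $K$ is invertible, and $K^{-1}/\|K^{-1}\|\to cc^\top/n$ as the perturbation vanishes.

*Case 2.* Put $g(h)=k(1)-k(1-h)$. We first check that $g(h\rho)/g(h)\to\rho$ as $h\to0$, locally uniformly in $\rho>0$. If $\sum pa_p<\infty$, this follows from $g(h)\sim hk'(1)$. Otherwise $a_p=\mathcal O(p^{-2})$, and

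$$g(h)=h\sum_{p\le1/h}pa_p+\mathcal O(h).$$

The sum diverges and changes by $\mathcal O(1)$ when $h$ is replaced by $h\rho$, which gives the claim.

Let $w_1,\dots,w_{n-1}$ be the unit vertices of a centered regular simplex, and let $w_n=0$. Put $x_i=(\varepsilon w_i,\sqrt{1-\varepsilon^2\|w_i\|^2})$, so that $1-x_i^\top x_j\sim\varepsilon^2\|w_i-w_j\|^2/2$ for $i\ne j$. Let $\eta^2=2g(\varepsilon^2/2)$. Let $T$ be the matrix with columns $(e_i-e_n)/\eta$ for $i<n$, and last column $e_n$. As $\varepsilon\to0$,

$$T^\top KT\to\begin{pmatrix}(w_i^\top w_j)_{i,j<n}&0\\0&k(1)\end{pmatrix}.$$

The null space of the limit is spanned by $v=(1,\dots,1,0)$. Moreover, $\eta T$ converges to a matrix that maps $v$ to $c=(1,\dots,1,1-n)$. Hence positive multiples of $K^{-1}=T(T^\top KT)^{-1}T^\top$ converge to $cc^\top$. ∎
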